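# The Number of Lyapunov Variables in Exact LMIs for Mixed H₂/H∞ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded real lemma turns an $H_\infty$ constraint on a system of order $n$ into a linear matrix inequality (LMI) with $n(n+1)/2$ Lyapunov variables. We ask how many auxiliary variables any exact LMI needs when the size of its matrices is unrestricted. Consider $C(sI-A)^{-1}B+D$ with $(C,D)$ free, $A$ stable, $(A,B)$ controllable, $\operatorname{rank}B\ge2$, and at least as many outputs as inputs. We prove that the answer is exactly $n(n+1)/2-\lfloor(\kappa+1)^2/4\rfloor$, where $\kappa$ is the controllability index. For a single input it is of order $n^2$. In mixed $H_2/H_\infty$ synthesis with a Laguerre expansion of degree $N$ of the Youla parameter, it is of order $N^2$ for every plant with a regular $H_\infty$ channel and every strictly feasible level. The method also shows that Gram matrices describe sums of squares with the fewest possible variables.

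**Key words.** Mixed $H_2/H_\infty$ control, bounded real lemma, linear matrix inequality, semidefinite representation, lower bound, sum of squares.

**AMS subject classifications.** 93B36, 93B50, 90C22, 14P10

## 1. Introduction

In mixed $H_2/H_\infty$ control one minimizes the $H_2$ norm of one closed-loop channel while keeping the $H_\infty$ norm of another below a given level. The $H_\infty$ bound is a family of inequalities indexed by frequency. The bounded real lemma [17] replaces it by a single LMI, but for a system of order $n$ it introduces $n(n+1)/2$ new unknowns. These soon outnumber the parameters of the controller.

Apkarian, Noll and Rondepierre [2], following [1], identify this quadratic growth as the reason why matrix inequality methods fail on large plants. They respond by optimizing over the controller parameters alone, at the price of a nonsmooth program. The poor scaling of LMIs also motivates recent work on policy optimization [15]. Convex methods for the true mixed problem expand the Youla parameter in a finite basis [13, 20], and there the number of Lyapunov variables grows with the square of the length of the expansion. That length has to increase with the required accuracy, because the optimal controller is typically of infinite order [14].

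These observations concern the LMIs that we happen to know. They leave open whether some other LMI, perhaps with much larger matrices, expresses the same constraint with few extra unknowns. Some savings are known. In the scalar case a symmetry removes about half of the variables [6, 18], and special solvers can exploit their structure [22].

The available lower bounds address other questions. Helton and Vinnikov [12] give an obstruction to LMIs with no auxiliary variable. Most results on semidefinite lifts bound the size of the matrices [8, 9, 10] or of their diagonal blocks [3, 7]. The closest is Averkov's theorem [3] that the block size of the Gram matrix description of sums of squares is optimal. A bound on size does not bound the number of unknowns, since a large LMI may have very few. We know of no earlier lower bound on the number of auxiliary variables that grows quadratically with the system order.

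We prove two such bounds.

1. Let $A$ be stable, $(A,B)$ controllable with controllability index $\kappa$, and $\operatorname{rank}B\ge2$. Suppose there are at least as many outputs as inputs. The least number of auxiliary variables in an LMI for the set of $(C,D)$ with $\|C(sI-A)^{-1}B+D\|_\infty\le1$ is
$$\frac{n(n+1)}2-\Big\lfloor\frac{(\kappa+1)^2}4\Big\rfloor$$
(Theorem 5.4). Thus one explicit block of Lyapunov variables can be eliminated, and no LMI saves a single variable more.
2. Take any plant whose $H_\infty$ channel satisfies the standard rank conditions, and any strictly feasible level. The constraint on a Laguerre expansion of degree $N$ of the Youla parameter needs $\Theta(N^2)$ auxiliary variables (Theorem 6.3). This includes strictly proper controllers.

The obstruction is found at closed loops that are all-pass, or flat to high order. This is the degenerate case that the algorithm of [2] can leave aside in practice, but that an exact LMI has to describe.

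The proofs start from the factorization theorem of Gouveia, Parrilo and Thomas [10], by which an LMI yields sum of squares certificates. As in Scheiderer's work on spectrahedral shadows [19], we then pass to the leading terms of these certificates. The new step is to follow the two-point kernels of the certificates through this limit. Their linear span has dimension bounded by the number of unknowns, and the limit forces it to contain a full space of Gram kernels.

Section 2 defines the quantity to be bounded. Sections 3 and 4 develop the method. Section 5 treats the bounded real lemma, and Section 6 treats Youla-parametrized synthesis.

## 2. Problem setting

Consider a real linear plant with channels $w_2\to z_2$ and $w_\infty\to z_\infty$. For a stabilizing controller $K$, let $T_2(K)$ and $T_\infty(K)$ be the closed-loop transfer functions. The mixed program is

$$\text{minimize }\ \|T_2(K)\|_2^2\quad\text{subject to }\ \|T_\infty(K)\|_\infty\le\gamma. \tag{2.1}$$

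We scale $z_\infty$ so that $\gamma=1$. We study cases in which the controller is given by a vector $K\in\mathbb R^d$ on which $T_\infty$ depends affinely, so that the feasible set is convex.

DEFINITION 2.1. *Let $\mathcal K\subset\mathbb R^d$ be convex with nonempty interior. An LMI description of $\mathcal K$ with $\nu$ auxiliary variables is an affine map $L:\mathbb R^d\times\mathbb R^\nu\to\mathbb S^M$ such that*
$$\mathcal K_L=\{K:\ L(K,P)\succeq0\text{ for some }P\in\mathbb R^\nu\}$$
*has the same closure as $\mathcal K$. The least such $\nu$ is denoted by $\nu(\mathcal K)$.*

The size $M$ and the real coefficients of $L$ are arbitrary. Systems of LMIs and linear equations are included by stacking blocks. Strict LMIs are included because we only compare closures. If the cost is finite on $\mathcal K$, an LMI for the epigraph of (2.1) needs at least $\nu(\mathcal K)-1$ auxiliary variables, since the epigraph variable may be counted among them.

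Convex sets with the same closure have the same interior. Restricting $L$ therefore gives

$$\nu(\mathcal K\cap\mathcal H)\le\nu(\mathcal K)\quad\text{for every affine subspace }\mathcal H\text{ that meets }\operatorname{int}\mathcal K. \tag{2.2}$$

Our first feasible set is

$$\mathcal B=\{(C,D)\in\mathbb R^{n_z\times n}\times\mathbb R^{n_z\times m}:\ \|C(sI-A)^{-1}B+D\|_\infty\le1\}, \tag{2.3}$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz, $B\in\mathbb R^{n\times m}$, and $(A,B)$ is controllable. This is the set described by the bounded real lemma. It is also the feasible set of (2.1) for the static gain $K=[C\ D]$ and the channel $\dot x=Ax+Bw_\infty$, $y=(x,w_\infty)$, $z_\infty=u$.

The second comes from the Youla parametrization $T_\infty(Q)=T_{11}+T_{12}QT_{21}$, where the $T_{il}$ are stable and rational [23]. Put $z=(1-s)/(1+s)$. Let $\mathcal Q_N$ be either the space of all $Q=\sum_{i=0}^NQ_iz^i$ with real matrix coefficients, or its subspace of strictly proper $Q$. The latter choice is the usual way of keeping the $H_2$ norm finite. We set

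$$\mathcal K_N=\{Q\in\mathcal Q_N:\ \|T_\infty(Q)\|_\infty\le1\}. \tag{2.4}$$

## 3. The kernels of an LMI

Let $\mathcal W$ be a space of real functions on a set $\mathcal M$, with basis $f=(f_1,\dots,f_r)$. A *kernel* over $\mathcal W$ is a function $\Phi(a,b)=f(a)^TXf(b)$ with $X\in\mathbb S^r$. Its *diagonal* is $a\mapsto\Phi(a,a)$. It is *positive* if $X\succeq0$, that is, if $\Phi(a,b)=\sum_ih_i(a)h_i(b)$ with $h_i\in\mathcal W$.

A positive kernel satisfies $\Phi(a,b)^2\le\Phi(a,a)\Phi(b,b)$. Moreover, $X$ is determined by the values $\Phi(a_i,a_l)$ at any points for which the matrix $(f_i(a_l))$ is invertible. Two facts follow. A positive kernel with zero diagonal is zero. A sequence of positive kernels with pointwise bounded diagonals has a convergent subsequence.

LEMMA 3.1. *Let $\mathcal K\subset\mathbb R^d$ have an LMI description with $\nu$ auxiliary variables. Let $(\ell_a)_{a\in\mathcal M}$ be a semialgebraic family of affine functions that are nonnegative on $\mathcal K$. There are a finite-dimensional space $\mathcal W$ of semialgebraic functions on $\mathcal M$ and a linear space $\mathcal G$ of triples $(\lambda,K,\Phi)$, with $\lambda\in\mathbb R$, $K\in\mathbb R^d$ and $\Phi$ a kernel over $\mathcal W$, such that:*

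*(i) $\dim\mathcal G\le1+d+\nu$.*

*(ii) For every $K\in\operatorname{cl}\mathcal K$ there is a positive kernel $\Phi$ with $(1,K,\Phi)\in\mathcal G$ and $\Phi(a,a)=\ell_a(K)$ for all $a$.*

*Proof.* Let $\mathcal S=\{(K,P):L(K,P)\succeq0\}$. The null space of $L$ at a relative interior point of $\mathcal S$ is annihilated by $L$ on all of $\operatorname{aff}\mathcal S$. Compressing $L$ to its orthogonal complement gives an LMI $\tilde L$ that defines $\mathcal S$ within $\operatorname{aff}\mathcal S$ and is strictly feasible there. Put $\hat L=\operatorname{diag}(\tilde L,1)$.

Since $\ell_a\ge0$ on $\mathcal S$, semidefinite duality with dual attainment gives a square matrix $R_a$ such that
$$\ell_a(K)=\operatorname{Tr}\big(R_a^T\hat L(K,P)R_a\big)\quad\text{on }\operatorname{aff}\mathcal S .$$
This condition on $(a,R_a)$ is semialgebraic, so $R_a$ may be chosen as a semialgebraic function of $a$ [21, Chapter 6]. Let $\mathcal W$ be spanned by its entries, and define
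$$\Phi_{K,P}(a,b)=\operatorname{Tr}\big(R_a^T\hat L(K,P)R_b\big).$$
This kernel is affine in $(K,P)$. For $(K,P)\in\mathcal S$ it is positive, with diagonal $\ell_a(K)$.

Let $\mathcal G$ be the span of the triples $(1,K,\Phi_{K,P})$ with $(K,P)\in\mathcal S$. Then (i) holds, and (ii) holds for $K\in\mathcal K_L$. It extends to the closure by passing to a convergent subsequence of kernels. □

We write $\mathcal V$ for the projection of $\mathcal G$ onto its last component. Our lower bounds on $\nu$ will all come from lower bounds on $\dim\mathcal V$.

## 4. Passing to small scales

The space $\mathcal W$ depends on the unknown LMI. In this section we replace it by a space of polynomial-like functions.

We use points $a=(t,y)$, where $t$ is a possibly empty list of positive variables and $y\in\mathbb R^{d'}$. A *Puiseux polynomial* is a finite real combination of monomials with rational exponents in $t$ and nonnegative integer exponents in $y$. We call $\mathcal W$ *expandable* if there are an integer $e\ge1$ and a region $0<t_i<\delta$, $|y|<\delta$, on which each element of $\mathcal W$ is a convergent power series in the $t_i^{1/e}$ and $y$, divided by a monomial in $t$.

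Let $\Lambda_\varepsilon$ multiply each coordinate by a fixed positive power of $\varepsilon$. A function $\sigma$ is *attainable* if there are positive kernels $\Phi_\varepsilon\in\mathcal V$ with
$$\Phi_\varepsilon(\Lambda_\varepsilon a,\Lambda_\varepsilon a)\to\sigma(a)\quad\text{for every }a,\text{ as }\varepsilon\to0 .$$
It is *rigid* if all representations $\sigma=\sum h_i^2$ by Puiseux polynomials give the same kernel $\Phi_\sigma(a,b)=\sum h_i(a)h_i(b)$.

LEMMA 4.1. *If $\mathcal W$ is expandable, then*
$$\dim\mathcal V\ge\dim\operatorname{span}\{\Phi_\sigma:\ \sigma\text{ attainable and rigid}\}.$$

*Proof.* Restrict all functions to the region of the expansions. Filter $\mathcal W$ by weighted order of vanishing, and choose a basis adapted to this filtration. Its elements satisfy
$$f_i^\varepsilon(a):=\varepsilon^{-e_i}f_i(\Lambda_\varepsilon a)\to f_i^0(a)$$
for suitable exponents $e_i$, where the $f_i^0$ are linearly independent Puiseux polynomials.

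Let $\sigma$ be attainable and rigid. Write $\Phi_\varepsilon(\Lambda_\varepsilon a,\Lambda_\varepsilon b)=f^\varepsilon(a)^TX_\varepsilon f^\varepsilon(b)$ with $X_\varepsilon\succeq0$. Choose points $a_l$ for which $(f_i^0(a_l))$ is invertible. The matrices $(f_i^\varepsilon(a_l))$ then have bounded inverses for small $\varepsilon$. The values of the kernel at these points are bounded by the Cauchy–Schwarz inequality, so $X_\varepsilon$ is bounded.

Every accumulation point of $X_\varepsilon$ represents $\sigma$ as a sum of squares of Puiseux polynomials. By rigidity, $\Phi_\varepsilon(\Lambda_\varepsilon a,\Lambda_\varepsilon b)\to\Phi_\sigma(a,b)$.

Finally, the linear independence of finitely many limits $\Phi_\sigma$ is witnessed by a nonzero determinant of point values. It is therefore inherited by the corresponding $\Phi_\varepsilon\in\mathcal V$ for small $\varepsilon$. □

Semialgebraic functions are analytic on a dense open set [4]. So if there are no $t$ variables, $\mathcal W$ is expandable after a generic translation. We also need expansions near a corner.

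LEMMA 4.2. *Let $\mathcal W$ be a finite-dimensional space of semialgebraic functions of $(\omega,\eta,y)\in(0,\infty)^2\times\mathbb R^{d'}$. There are a point $y^0$ and an integer $p\ge1$ such that $\mathcal W$ is expandable in $t=(\omega,\eta/\omega^p)$ and $y-y^0$.*

*Proof.* Each basis function is a root of a squarefree polynomial with coefficients in $\mathbb R[\omega,\eta,y]$, and is continuous outside the zero set of a nonzero polynomial. Let $\Delta\ne0$ be the product of these exceptional polynomials, the leading coefficients and the discriminants. Write
$$\Delta=\eta^{i}\big(\omega^{l}(\Delta_0(y)+\omega\Delta_1)+\eta\Delta_2\big)$$
with polynomials $\Delta_0\ne0$, $\Delta_1$, $\Delta_2$. Choose $y^0$ with $\Delta_0(y^0)\ne0$, and take $p=l+1$. Near $(t,y)=(0,y^0)$, the function $\Delta$ is a monomial in $t$ times a unit, and so are its factors.

We now use the argument of the Abhyankar–Jung theorem [16]. The roots of each polynomial form an unramified covering of the product of two punctured discs and a polydisc. They become single valued after substituting $t_i=\tau_i^e$ for a suitable $e$. Multiplied by the leading coefficient they are bounded, and hence extend holomorphically. On the connected real region, each basis function is continuous and therefore coincides with one of these roots. □

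The simplest rigid functions are the following.

LEMMA 4.3. *Suppose there are no $t$ variables. Let $q$ be a real polynomial of degree $k\ge1$ in $y$ that has exactly $k$ distinct zeros on some line. Then $q^2$ is rigid, with kernel $q(a)q(b)$. These kernels span a space of dimension $r(r+1)/2$, where $r=\binom{d'+k}{k}$.*

*Proof.* Let $h$ be a polynomial with $h^2\le q^2$. Then $\deg h\le k$. On the given line and on all nearby lines, $q$ has $k$ distinct zeros and $h$ shares them. So $h/q$ is constant on each of these lines. Those through a fixed point where $q\ne0$ cover an open set. Hence $h$ is a constant multiple of $q$, which proves rigidity.

The coefficient vectors of such $q$ fill an open subset of $\mathbb R^r$. No nonzero quadratic form vanishes on an open set, so the matrices $qq^T$ span $\mathbb S^r$. □

COROLLARY 4.4. *Let $\Sigma$ be the cone of sums of squares of polynomials of degree at most $k$ in $d'$ variables. With $r$ as above and $d=\binom{d'+2k}{2k}$, we have $\nu(\Sigma)=r(r+1)/2-d$.*

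*Proof.* The Gram matrix description attains this number. Conversely, apply Lemma 3.1 to the point evaluations. Since $0\in\Sigma$, we have $(1,0,0)\in\mathcal G$, so $\dim\mathcal V\le d+\nu$. Center the coordinates at a point where $\mathcal W$ is analytic, and let $\Lambda_\varepsilon y=\varepsilon y$. Every $q^2$ with $\deg q\le k$ is attainable, because $q(y/\varepsilon)^2\in\Sigma$. Now use Lemmas 4.1 and 4.3. □

## 5. The bounded real lemma

In this section we compute $\nu(\mathcal B)$ for the set (2.3). Let $\kappa=\kappa_1\ge\dots\ge\kappa_m\ge0$ be the controllability indices of $(A,B)$. Their sum is $n$, and the number of positive ones is $\operatorname{rank}B$. We put
$$\mu=\lfloor(\kappa+1)^2/4\rfloor .$$
This is the number of pairs formed by one even and one odd element of $\{0,\dots,\kappa\}$.

By Brunovský's theorem [5] there is a real invertible change of coordinates $(x,w)=S\xi$ with $\xi=(\xi_{l,i})$, $1\le l\le m$, $0\le i\le\kappa_l$, that has the following property. The $\xi_{l,i}$ with $i<\kappa_l$ are coordinates for $x$, and the equation $\dot x=Ax+Bw$ becomes $\dot\xi_{l,i}=\xi_{l,i+1}$. The solutions of $j\omega x=Ax+Bw$ are therefore

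$$(x,w)=S\xi(\omega,v),\qquad \xi_{l,i}(\omega,v)=(j\omega)^iv_l,\qquad v\in\mathbb C^m. \tag{5.1}$$

### 5.1. Variables that can be eliminated

For $m=1$, the following reduction corresponds to the known splitting into even and odd parts [6, 18].

LEMMA 5.1. *For any number of inputs and outputs, $\nu(\mathcal B)\le n(n+1)/2-\mu$.*

*Proof.* By the nonstrict bounded real lemma for controllable pairs [17], $(C,D)\in\mathcal B$ if and only if the quadratic form
$$|w|^2-|Cx+Dw|^2-2x^TP(Ax+Bw)$$
is positive semidefinite for some $P\in\mathbb S^n$. Let $X$ be its matrix in the coordinates $\xi$. The last term is the derivative of $-x^TPx$.

If $i'-i$ is odd, then $\xi_{1,i}\xi_{1,i'}$ is the derivative of a quadratic form in $x$. This follows by induction from
$$\xi_{1,i}\xi_{1,i+1}=\tfrac12\tfrac d{dt}\xi_{1,i}^2,\qquad \xi_{1,i}\xi_{1,i'}=\tfrac d{dt}(\xi_{1,i}\xi_{1,i'-1})-\xi_{1,i+1}\xi_{1,i'-1}.$$
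By changing $P$ we can therefore give arbitrary values to the $\mu$ entries of $X$ that couple the even and odd indices of the first chain, without changing any other entry.

Let $X_e$ and $X_o$ be the principal submatrices obtained by deleting the odd, respectively the even, indices of that chain. Together they contain all other entries. Two overlapping positive semidefinite principal blocks always have a positive semidefinite completion [11]. Hence $(C,D)\in\mathcal B$ if and only if $X_e\succeq0$ and $X_o\succeq0$ for some $P$.

These two conditions depend on $P$ only modulo a subspace of dimension $\mu$. Schur complements turn them into LMIs. □

### 5.2. The all-pass point

The lower bound uses only the shape of $\mathcal B$ near the system $T(s)=I$.

LEMMA 5.2. *Let $n_z\ge m$, and suppose $\mathcal B$ has an LMI description with $\nu$ auxiliary variables. Let $(\omega,v)$ depend semialgebraically on $a\in\mathcal M$. Then there is a space $\mathcal V$ of kernels over a finite-dimensional space $\mathcal W$ of semialgebraic functions such that*
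$$\dim\mathcal V\le\nu+mn+m(m+1)/2,$$
*and $\mathcal V$ contains a positive kernel with diagonal $|q^T\xi(\omega,v)|^2$ for every $q\in\mathbb R^{n+m}$.*

*Proof.* 1) By (2.2) we may set all but $m$ rows of $(C,D)$ to zero. So assume $n_z=m$ and $d=mn+m^2$. With $(x,w)$ as in (5.1), put
$$\ell_a(C,D)=|w|^2-\operatorname{Re}w^H(Cx+Dw).$$
This is nonnegative on $\mathcal B$, because $Cx+Dw=T(j\omega)w$. Apply Lemma 3.1. All $\ell_a$ vanish at $K_0=(0,I)$, so $(1,K_0,0)\in\mathcal G$.

2) Let $E$ be a pair whose transfer function satisfies $T_E+T_E^H\succeq0$ on the imaginary axis, and let $\vartheta>0$. The transfer function $T$ of $K_0-\tau(E+\vartheta K_0)$ satisfies $T^HT\preceq(1-2\tau\vartheta+O(\tau^2))I$. So this pair lies in $\mathcal B$ for small $\tau>0$.

Take its triple in $\mathcal G$, subtract $(1,K_0,0)$ and divide by $\tau$. The resulting kernel is positive, with diagonal $\operatorname{Re}w^HT_Ew+\vartheta|w|^2$. Letting $\vartheta\to0$ along a subsequence gives

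$$(0,-E,\Phi)\in\mathcal G,\qquad\Phi\text{ positive},\qquad\Phi(a,a)=\operatorname{Re}w^HT_E(j\omega)w. \tag{5.2}$$

3) If $E=(0,D)$ with $D$ skew-symmetric, then $\Phi=0$ in (5.2). Together with $(1,K_0,0)$, these triples show that the projection $\mathcal G\to\mathcal V$ has a null space of dimension at least $1+m(m-1)/2$. This gives the bound on $\dim\mathcal V$.

4) Write $q^T\xi=c_1^Tx+c_2^Tw$, and solve $A^TP+PA=-c_1c_1^T$. Since $\operatorname{Re}x^HP(Ax+Bw)=0$, we have $|c_1^Tx|^2=2\operatorname{Re}w^HB^TPx$. The pair $E=(2B^TP+2c_2c_1^T,\ c_2c_2^T)$ therefore satisfies $\operatorname{Re}w^HT_Ew=|q^T\xi|^2$ for all $\omega$ and $v$. Apply (5.2). □

### 5.3. Rigidity

Assume now that $\operatorname{rank}B\ge2$, so that $\kappa_2\ge1$. We use the parameters $a=(\omega,\eta,y)$, with $\omega,\eta>0$ and $y=(\alpha_2,\dots,\alpha_m,\beta_3,\dots,\beta_m)$, and set

$$v_1=1,\qquad v_2=\alpha_2+j\eta,\qquad v_l=\alpha_l+j\eta\beta_l\quad(l\ge3). \tag{5.3}$$

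Write
$$G(a)=q^T\xi=\sum_lQ_l(\omega)v_l,\qquad Q_l(\omega)=\sum_{i=0}^{\kappa_l}q_{l,i}(j\omega)^i .$$
A bar on a polynomial denotes conjugation of its coefficients. Call $q$ *admissible* if the following two conditions hold.

- $Q_2$ has $\kappa_2$ simple roots, none of which is a root of $Q_1\bar Q_2$.
- The function $\eta_0(\omega)=-\operatorname{Im}(Q_1/Q_2)$ is positive at some $\omega>0$.

The first condition implies that the roots of $Q_2$ are not real, and in particular not zero. The admissible vectors form an open set. It is nonempty, as shown by $Q_2=\prod_{i=1}^{\kappa_2}(j\omega+i)$ and one of the choices $Q_1=\pm1$.

LEMMA 5.3. *For admissible $q$, the function $|G|^2$ is rigid with respect to $t=(\omega,\eta)$, and its kernel is $\operatorname{Re}\big(G(a)\overline{G(b)}\big)$.*

*Proof.* Let $h$ be a Puiseux polynomial with $|h|\le|G|$. We show that $h=\operatorname{Re}(\varphi G)$ for a constant $\varphi\in\mathbb C$. Let $e$ be a common denominator of the exponents of $h$, and put $\omega=\tau^e$.

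1) As $G$ is affine in $y$, so is $h$. The coefficient of $\alpha_l$ in $h$ is bounded by $|Q_l|$, and that of $\beta_l$ by $\eta|Q_l|$. The value of $h$ at $y=0$ is bounded by $|Q_1|+\eta|Q_2|$. Letting $\eta\to0$ and $\eta\to\infty$ shows that
$$h=\sum_{i=0}^ec_i\,\eta^{i/e}+\sum_{l\ge2}g_l\,\alpha_l+\sum_{l\ge3}g_l'\,\eta\beta_l ,$$
where $c_i$, $g_l$ and $g_l'$ are Laurent polynomials in $\tau$. Moreover, $|g_2|\le|Q_2|$ and $|c_e|\le|Q_2|$ for $\tau>0$.

2) Let $J\subset(0,\infty)$ be an open interval on which $\eta_0>0$. For $\omega\in J$, the function $G$ vanishes at $v_2=-Q_1/Q_2$, $v_l=0$ for $l\ge3$. So does $h$, which gives
$$\sum_{i=0}^ec_i\,\eta_0^{i/e}=g_2\operatorname{Re}(Q_1/Q_2)\quad\text{on }J .$$
The rational function $\eta_0=-(Q_1/Q_2-\bar Q_1/\bar Q_2)/(2j)$ has a simple pole at each root of $Q_2$. These roots are nonzero, so $\eta_0$ also has a simple pole as a function of $\tau$. By Eisenstein's criterion, $\eta_0^{1/e}$ has degree $e$ over $\mathbb C(\tau)$. Hence $c_i=0$ for $0<i<e$, and
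$$h=c_0+\operatorname{Re}\sum_{l\ge2}\psi_lv_l$$
with complex Laurent polynomials $\psi_l$. Here $\psi_2=g_2-jc_e$.

3) Fix $\omega\in J$. The real affine function $h$ of $(v_2,\dots,v_m)$ vanishes on a nonempty relatively open part of the complex hyperplane $G=0$, and hence on all of it. Thus $h=\operatorname{Re}(\varphi G)$ with $\varphi=\psi_2/Q_2$. The coefficients on both sides are rational in $\tau$, so the identity holds for all $\tau>0$. In particular,
$$2c_0=\varphi\,Q_1+\bar\psi_2\bar Q_1/\bar Q_2 .$$
At a root of $Q_2(\tau^e)$, the left side and the last term are regular, and $Q_1\ne0$. So $\varphi$ has no pole there, and is a Laurent polynomial. By 1), $|\varphi|\le\sqrt2$ on $(0,\infty)$. Hence $\varphi$ is constant.

4) If $|G|^2=\sum h_i^2$, it follows that $\sum h_i(a)h_i(b)$ is a fixed symmetric real bilinear form in $G(a),G(b)\in\mathbb C$. Its quadratic form agrees with the squared modulus on the range of $G$, which contains an open set. So it is the Euclidean scalar product. □

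### 5.4. The exact count

We can now prove the first main result.

THEOREM 5.4. *Let $A\in\mathbb R^{n\times n}$ be Hurwitz, and let $(A,B)$ be controllable with controllability index $\kappa$. If $\operatorname{rank}B\ge2$ and $n_z\ge m$, then*
$$\nu(\mathcal B)=\frac{n(n+1)}2-\Big\lfloor\frac{(\kappa+1)^2}4\Big\rfloor .$$
*In particular, $\nu(\mathcal B)>n^2/4$.*

*Proof.* The upper bound is Lemma 5.1. For the lower bound, take any LMI description, and apply Lemma 5.2 with the parameters (5.3).

1) Let $y^0$ and $p$ be given by Lemma 4.2. We may assume $y^0=0$. Indeed, make the affine change of coordinates
$$\alpha_2'=\alpha_2-\alpha_2^0,\qquad\beta_l'=\beta_l-\beta_l^0,\qquad\alpha_l'=\alpha_l-\alpha_l^0-\beta_l^0\alpha_2'\quad(l\ge3).$$
The vector $v'$ built from these coordinates by (5.3) satisfies
$$v_1'=v_1,\qquad v_2'=v_2-\alpha_2^0v_1,\qquad v_l'=v_l-\alpha_l^0v_1-\beta_l^0v_2' .$$
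Since $\kappa_1\ge\kappa_2\ge\kappa_l$, the entries of $\xi(\omega,v')$ and $\xi(\omega,v)$ have the same real span. The family of functions $|q^T\xi|^2$ is therefore unchanged.

2) Define
$$\Lambda_\varepsilon(\omega,\eta,\alpha_2,\alpha_l,\beta_l)=(\varepsilon\omega,\ \varepsilon^{p+1}\eta,\ \varepsilon^{p+1}\alpha_2,\ \varepsilon^{p+2}\alpha_l,\ \varepsilon\beta_l),\qquad l\ge3 .$$
This has positive weights in the coordinates $(\omega,\eta/\omega^p,y)$, in which $\mathcal W$ is expandable. Puiseux polynomials in these coordinates are the same as Puiseux polynomials in $(\omega,\eta,y)$.

The map $\Lambda_\varepsilon$ multiplies each $\xi_{l,i}$ by a power of $\varepsilon$. So for every $q$ there is a real $q_\varepsilon$ with $q_\varepsilon^T\xi(\Lambda_\varepsilon a)=q^T\xi(a)$. By Lemma 5.2, every $|q^T\xi|^2$ is attainable.

3) The matrices $qq^T$ with $q$ admissible span $\mathbb S^{n+m}$. By Lemmas 4.1 and 5.3, $\dim\mathcal V$ is at least the rank of the linear map
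$$\mathbb S^{n+m}\ni X\mapsto\operatorname{Re}\big(\xi(a)^TX\,\overline{\xi(b)}\big).$$
Let $X$ lie in its null space. The functions $\omega^i$, $\omega^i\operatorname{Re}v_l$ and $\omega^i\operatorname{Im}v_l$, $l\ge2$, are linearly independent. So $(X\xi(b))_{l,i}=0$ for all $b$ and all $l\ge2$. The entries of $\xi$ are linearly independent functions, so these rows of $X$ vanish, and so do the corresponding columns.

On the first chain, with $\omega'$ the frequency of $b$, the kernel equals
$$\sum_{i,i'}X_{(1,i),(1,i')}\operatorname{Re}(j^{i-i'})\,\omega^i\omega'^{\,i'} .$$
It vanishes exactly when all entries with $i-i'$ even are zero. The null space therefore has dimension $\mu$.

4) Combining this with Lemma 5.2 gives
$$\nu+mn+\frac{m(m+1)}2\ \ge\ \frac{(n+m)(n+m+1)}2-\mu ,$$
that is, $\nu\ge n(n+1)/2-\mu$. The last assertion follows from $\kappa\le n-1$. □

For a single input we obtain the order of growth, but not the exact value.

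COROLLARY 5.5. *Let $A$ be Hurwitz, $(A,B)$ controllable, $m=1$ and $k=\lfloor n/2\rfloor$. For any number of outputs,*
$$\frac{(k+1)(k+2)}2-n-1\le\nu(\mathcal B)\le\Big\lfloor\frac{n^2}4\Big\rfloor .$$

*Proof.* The upper bound is Lemma 5.1 with $\kappa=n$. For the lower bound we may assume $k\ge1$. Use Lemma 5.2 with $v=1$ and the parameter $\omega^2$. Center this parameter at a positive value where $\mathcal W$ is analytic. Every real polynomial of degree at most $k$ in $\omega^2$ has the form $q^T\xi$, so the square of every polynomial of that degree is attainable. Apply Lemmas 4.1 and 4.3. □

REMARK. The largest plant in [2] has order 240. Take $n=240$, two inputs, two outputs and the generic index $\kappa=120$. The set $\mathcal B$ then has 484 design variables. The bounded real lemma adds 28,920 auxiliary variables, and the best possible LMI adds 25,260. □

## 6. Synthesis with a Youla parameter

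For a general plant the set (2.4) need not contain an all-pass closed loop. We show instead that it contains one that is flat to an order proportional to $N$. We use two hypotheses.

- $(H_1)$ $T_{12}(j\omega)$ has full column rank and $T_{21}(j\omega)$ has full row rank for all $\omega\in[0,\infty]$.
- $(H_2)$ Some stable real rational $Q$ satisfies $\|T_\infty(Q)\|_\infty<1$. If $\mathcal Q_N$ consists of strictly proper functions, this $Q$ is strictly proper too.

The first is the usual regularity assumption of $H_\infty$ control [23].

We work in the variable $z$. Stability then means that there are no poles in the closed unit disc, and strict properness means vanishing at $z=-1$. On the circle we write $z=e^{j\theta}$, and we identify the conjugate of a real rational function $b$ with $b(1/z)$.

### 6.1. Reduction to a family of discs

By $(H_2)$ and polynomial approximation, there is a strictly feasible $Q^0$ that belongs to $\mathcal Q_N$ for all large $N$. Let $E_{11}$ be the matrix whose only nonzero entry is a one in position $(1,1)$. Consider the section
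$$\mathcal D_N=\{\phi\in\mathbb R[z]:\ \deg\phi\le N,\ \phi(-1)=0,\ Q^0+\phi E_{11}\in\mathcal K_N\}.$$
It has dimension $N$, and $\nu(\mathcal K_N)\ge\nu(\mathcal D_N)$ by (2.2).

LEMMA 6.1. *Under $(H_1)$ and $(H_2)$, there are real rational functions $c$ and $\rho^2$, finite on the circle and satisfying $|c|<\rho$ there, such that $Q^0+\phi E_{11}$ is feasible if and only if $|\phi-c|\le\rho$ on the circle.*

*Proof.* Let $t_{12}$ be the first column of $T_{12}$, let $t_{21}$ be the first row of $T_{21}$, and put $T^0=T_\infty(Q^0)$. Define
$$W=\begin{bmatrix}I&T^0\\(T^0)^H&I\end{bmatrix}\succ0,\qquad V=\begin{bmatrix}t_{12}&0\\0&t_{21}^H\end{bmatrix},\qquad Z=\begin{bmatrix}0&\phi\\\bar\phi&0\end{bmatrix}.$$
The constraint reads $W+VZV^H\succeq0$. By $(H_1)$, $V$ has full column rank. So the constraint is equivalent to $Y+Z\succeq0$, where $Y=(V^HW^{-1}V)^{-1}\succ0$. Take $c=-Y_{12}$ and $\rho^2=Y_{11}Y_{22}$. □

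### 6.2. A flat design

LEMMA 6.2. *Let $c$ and $\rho$ be as in Lemma 6.1. There is a constant $C_0\ge4$ such that, for all large $k$, some real polynomial $\phi_0$ of degree at most $C_0k$ satisfies $\phi_0(-1)=0$ and*
$$\rho^2-|\phi_0-c|^2=u(\theta)\cos^{2k}\theta$$
*on the circle, with $u$ analytic and positive.*

*Proof.* We first construct a rational function with the required flatness, and then interpolate it by a polynomial.

1) Let $r$ be a real rational spectral factor with $|r|=\rho$ on the circle and with no zeros or poles in the closed disc. Put $b=c/r$, so that $|b|<1$ on the circle. Choose a real finite Blaschke product $\Theta$ such that
$$F_1=r(1-b\bar b)\Theta,\qquad F_2=\bar b\,\Theta$$
have no poles in the closed disc. Then $|F_2|<1$ there.

If $\phi=F_1U/(1-F_2U)$, then $(\phi-c)/r=(\Theta U-b)/(1-\bar b\Theta U)$. Consequently, on the circle,

$$\rho^2-|\phi-c|^2=\frac{\rho^2(1-|b|^2)}{|1-F_2U|^2}\,(1-|U|^2). \tag{6.1}$$

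2) Let $X$ be a sum of $2k$ independent uniform signs, and define the polynomial $\chi(z)=\mathbb E\,z^{|X|}$. It satisfies $\chi(-1)=1$, $|\chi|\le1$ on the disc, and
$$\operatorname{Re}\chi(e^{j\theta})=\cos^{2k}\theta,\qquad\chi(z)+\chi(1/z)=2\Big(\frac{z+1/z}2\Big)^{2k}. \tag{6.2}$$
Take $U=(1-\chi)/(1+\chi)$. Then $\phi(-1)=0$ and $1-|U|^2=4\operatorname{Re}\chi/|1+\chi|^2$. Hence (6.1) lies between two positive multiples of $\cos^{2k}\theta$, with constants independent of $k$.

3) For $0<\delta\le\frac12$, let $\Gamma$ be the contour
$$\zeta=e^{\lambda+j\theta},\qquad\lambda=\delta\max\{\sin^2\theta,\ k^{-1/2}\}.$$
We claim that $\operatorname{Re}\chi\ge-C_1\delta$ on $\Gamma$ for an absolute constant $C_1$, once $k$ is large in terms of $\delta$.

Suppose first that $\sin^2\theta\le k^{-1/2}$, so that $\lambda=\delta/\sqrt k$. We have $\mathbb EX^2=2k$ and $\mathbb Ee^{2\lambda|X|}\le2e^{4k\lambda^2}$. The claim follows from
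$$|\chi(\zeta)-\chi(e^{j\theta})|\le\lambda\,\mathbb E\big(|X|e^{\lambda|X|}\big)\le2\delta e^{2\delta^2}.$$

Suppose next that $\sin^2\theta>k^{-1/2}$. Then
$$|(\zeta+1/\zeta)/2|^2=\cos^2\theta+\sinh^2\lambda\le1-\tfrac12\sin^2\theta .$$
By (6.2), $\operatorname{Re}\chi(\zeta)\ge-2e^{-\sqrt k/2}-\operatorname{Re}\chi(1/\zeta)$. The value $\operatorname{Re}\chi(1/\zeta)$ is the Poisson integral of $\cos^{2k}\theta'$ at radius $e^{-\lambda}$ and angle $\theta$. The angles with $|\sin\theta'|\ge\frac12|\sin\theta|$ contribute at most $e^{-\sqrt k/4}$. The other angles are at distance at least $\frac12|\sin\theta|$ from $\theta$, so there the Poisson kernel is $O(\lambda/\sin^2\theta)=O(\delta)$. This proves the claim.

By the minimum principle the claim also holds inside $\Gamma$, and there $|U|\le1+O(\delta)$. Fix $\delta$ so small that $F_1$ and $F_2$ are analytic for $|z|\le e^\delta$ and that $|F_2U|$ stays below a constant less than one. Then $\phi$ is analytic on and inside $\Gamma$, with a bound independent of $k$.

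4) There is a positive integer $C_2$, depending only on $\delta$, such that on $\Gamma$
$$|1+\zeta^2|^2\ge4(\cos^2\theta+\lambda^2)\ge4e^{-C_2\lambda}.$$
Indeed, if $\sin^2\theta\le\frac12$, then $\cos^2\theta\ge e^{-2\lambda/\delta}$. Otherwise $\lambda\ge\delta/2$.

Let $\phi_0$ be the Hermite interpolant of $\phi$ at the zeros of
$$\Omega(z)=z^{(C_2+1)k}(1+z)(1+z^2)^{2k}.$$
It is real, has degree at most $(C_2+5)k$, and vanishes at $-1$. For $\zeta\in\Gamma$ and $z=e^{j\theta}$ we have
$$|\Omega(\zeta)|\ge\frac{\delta}{\sqrt k}\,4^ke^{\delta\sqrt k},\qquad|\Omega(z)|\le2\cdot4^k\cos^{2k}\theta,\qquad|\zeta-z|\ge\frac\delta{\sqrt k}.$$
The length of $\Gamma$ is bounded independently of $k$. Hermite's remainder formula now gives
$$|\phi(z)-\phi_0(z)|=\Big|\frac1{2\pi j}\oint_\Gamma\frac{\Omega(z)\,\phi(\zeta)}{\Omega(\zeta)(\zeta-z)}\,d\zeta\Big|\le O\big(ke^{-\delta\sqrt k}\big)\cos^{2k}\theta .$$
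For large $k$, the function $\rho^2-|\phi_0-c|^2$ therefore still lies between two positive multiples of $\cos^{2k}\theta$. It is analytic in $\theta$, so the quotient $u$ is analytic and positive. □

### 6.3. The quadratic lower bound

THEOREM 6.3. *Let $(H_1)$ and $(H_2)$ hold. There are positive constants $c_1$, $c_2$ and $N_0$, depending on the plant and the level, such that*
$$c_1N^2\le\nu(\mathcal K_N)\le c_2N^2\qquad\text{for all }N\ge N_0 .$$
*This holds for both choices of $\mathcal Q_N$.*

*Proof.* 1) The functions $T_\infty(Q)$, $Q\in\mathcal Q_N$, have a common denominator of degree $N+O(1)$. They therefore have realizations of order $O(N)$ with a fixed controllable pair $(A,B)$, $A$ Hurwitz, and with $(C,D)$ affine in $Q$. The bounded real lemma gives the upper bound.

2) Let $k=\lfloor N/C_0\rfloor$, and take $\phi_0$ from Lemma 6.2. Parametrize the circle near $z=j$ by $y=\cos\theta$. For small $y$ define
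$$\mathbf n(y)=\frac{\phi_0-c}{|\phi_0-c|},\qquad\beta(y)=c+\rho\,\mathbf n,\qquad\ell_y(\phi)=\operatorname{Re}\big(\bar{\mathbf n}\,(\beta-\phi)\big).$$
Thus $\beta$ is a boundary point of the disc of Lemma 6.1, and $\mathbf n$ is the outer normal there. The family $\ell_y$ is semialgebraic and nonnegative on $\mathcal D_N$. The function $\beta-\phi_0$ is analytic, and equals $y^{2k}\mathbf n(y)$ times a positive analytic function.

3) We split the flat contact at $y=0$ into $k$ prescribed contacts. For $\tau\in\mathbb R^k$ near zero, put $\pi_\tau(y)=\prod_i(y-\tau_i)^2$. Add to $\phi_0$ a real polynomial of degree at most $4k$, vanishing at $-1$, so that the result $\phi_\tau$ satisfies
$$\beta-\phi_\tau=\pi_\tau(y)\,g(y,\tau)$$
with $g$ analytic in $y$. This is Hermite interpolation at $2k$ points near $j$, counted with multiplicity, at their conjugates, and at $-1$.

The correction depends continuously on $\tau$ and is zero at $\tau=0$. By Cauchy's formula, $g$ is jointly continuous. So $\operatorname{Re}(\bar{\mathbf n}g)$ stays above a positive constant near $(y,\tau)=(0,0)$. For small $y$ and $\tau$ we obtain
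$$\rho^2-|\phi_\tau-c|^2=\pi_\tau\big(2\rho\operatorname{Re}(\bar{\mathbf n}g)-\pi_\tau|g|^2\big)\ge0 .$$
The same holds near $z=-j$ by symmetry. On the rest of the circle the constraint is strict for $\phi_0$, and it remains strict for small $\tau$. Hence, for all small $\tau$,

$$\phi_\tau\in\mathcal D_N,\qquad\ell_y(\phi_\tau)=\pi_\tau(y)\operatorname{Re}\big(\bar{\mathbf n}(y)\,g(y,\tau)\big). \tag{6.3}$$

4) Apply Lemma 3.1 to an LMI description of $\mathcal D_N$ and the family $\ell_y$. Choose $y^*$ close to zero at which all elements of $\mathcal W$ are analytic, and center the scaling at $y^*$.

Given distinct reals $a_1,\dots,a_k$, take $\tau_i=y^*+\varepsilon a_i$. By (6.3), $\varepsilon^{-2k}\ell_{y^*+\varepsilon a}(\phi_\tau)$ converges to a positive constant times $\prod_i(a-a_i)^2$. So the square of every polynomial of degree $k$ with distinct real roots is attainable. Lemmas 4.1 and 4.3 give
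$$1+N+\nu(\mathcal D_N)\ge\frac{(k+1)(k+2)}2 .$$
Since $k=\lfloor N/C_0\rfloor$ and $\nu(\mathcal K_N)\ge\nu(\mathcal D_N)$, the lower bound follows. □

REMARK. The proof uses only the variable $z$. It therefore applies to any fixed real Laguerre pole in the left half-plane, and to finite impulse response Youla parameters in discrete time. □

## 7. Conclusion

For the two convex classes studied here, the quadratic number of Lyapunov variables is a property of the $H_\infty$ constraint itself. Under the hypotheses of Theorem 5.4, the bounded real lemma becomes optimal once one explicit block is removed. Under $(H_1)$ and $(H_2)$, no exact LMI for Youla-parametrized mixed synthesis grows more slowly than $N^2$. In these cases, a method that keeps the constraint exact with only a linear number of unknowns has to leave the LMI framework, as the method of [2] does.

The bounds concern exact LMIs that are affine in the design variables. They do not cover approximations such as frequency gridding, bilinear inequalities, or nonlinear changes of the design variables, and they are not bounds on running time. Two cases remain open: the exact count for a single input, and the growth of $\nu$ with the plant order when the number of controller parameters is fixed.
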